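# A Short Convergence Proof for the Adaptive Level Set Method

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The adaptive level set method of Combettes and Luo minimizes a convex function on $\mathbb{R}^N$ over a compact convex set to within any preset tolerance, provided that infeasible levels are eventually detected. We prove this theorem by evaluating the subgradient inequality at two points: a solution, and the point reached by reversing the current step. No convergence theorem for the iterates and no bound on the subgradients is used. Under the same detection assumption, a variant of the argument covers continuous convex objectives that are bounded below on a closed convex subset of a Hilbert space.**

*Keywords*—**Convex optimization, Fejér monotonicity, infeasibility detection, level set method, subgradient projection.**

## I. Introduction

We consider the convex program

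$$\text{Find } x^*\in S \ \text{ such that } \ J(x^*)=\alpha^*, \quad\text{where } \alpha^*=\inf J(S). \tag{1}$$

Here $S\subset\mathbb{R}^N$ is nonempty, compact, and convex, and $J\colon\mathbb{R}^N\to\mathbb{R}$ is convex but possibly nondifferentiable. In image recovery, $S$ collects the admissible images and $J$ is a criterion such as the total variation.

Polyak's method [11] solves (1) when $\alpha^*$ is known. Level methods replace $\alpha^*$ by an estimate that is revised during the run [4], [6], [7]. In the version of Combettes and Luo [3], the estimate is the best value found so far minus an offset. The offset shrinks whenever the estimate is detected to be too low. Their main theorem [3, Thm. 4] asserts that, if such errors are eventually detected, the method produces a feasible point whose value is within a given $\varepsilon$ of $\alpha^*$.

The substance of the theorem is that the method cannot run forever with attainable estimates. We know of two earlier routes to this fact.

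- The proof in [3] passes to the limit of the estimates and invokes a theorem of Kim, Ahn, and Cho [6] on the convergence of the iterates.
- A shorter argument, standard for related methods [1], [8], [10], combines Polyak's distance inequality with a uniform bound on the subgradients.

Our aim is a proof that needs neither auxiliary result. Polyak's inequality forces the steps of an endless run to tend to zero. Yet each step, *taken backwards*, raises $J$ by at least a fixed amount. These two facts are incompatible with uniform continuity.

Section II lists the facts we use. Section III states the algorithm and the theorem, treats the detection rule of [3], and compares the proofs. Section IV removes the assumptions of compactness and finite dimension. All proofs are in Appendix A.

## II. Mathematical foundation

### A. Basic facts

A convex function $J\colon\mathbb{R}^N\to\mathbb{R}$ is continuous [12], hence uniformly continuous on bounded sets. At every point $x$ it has a *subgradient* [12], that is, a vector $g$ such that

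$$(\forall y)\quad J(y)\ge J(x)+\langle y-x\mid g\rangle. \tag{2}$$

The set of these vectors is written $\partial J(x)$. The projector $P_S$ onto a nonempty closed convex set $S$ obeys

$$(\forall w)(\forall z\in S)\quad \|P_S(w)-z\|^2\le\|w-z\|^2-\|P_S(w)-w\|^2. \tag{3}$$

### B. Standing assumptions

Except in Section IV, we make exactly the assumptions of [3]: $J\colon\mathbb{R}^N\to\mathbb{R}$ is convex, and $S$ is nonempty, compact, and convex. The solution set $S^*$ of (1) is then nonempty and compact.

A level $\alpha\in\mathbb{R}$ is *feasible* if $J(x)\le\alpha$ for some $x\in S$, and *infeasible* otherwise. Feasible levels satisfy $\alpha\ge\alpha^*$, and infeasible levels satisfy $\alpha\le\alpha^*$.

## III. Algorithm

### A. Description

The following is [3, Algorithm 3], written as a single loop.

**Algorithm 1** Choose a point $v$ and numbers $\varepsilon>0$, $0<\lambda<1$, and $\eta_0>\lambda\varepsilon$. Put $x_0=P_S(v)$ and, for $n=0,1,\ldots$, proceed as follows.

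*Step 1.* Stop if $\eta_n\le\lambda\varepsilon$.

*Step 2.* Pick $g_n\in\partial J(x_n)$, and stop if $g_n=0$.

*Step 3.* Put $\overline\alpha_n=\min_{0\le k\le n}J(x_k)$ and $\alpha_n=\overline\alpha_n-\eta_n$.

*Step 4.* Put $d_n=(J(x_n)-\alpha_n)\,g_n/\|g_n\|^2$ and $p_n=P_S(x_n-d_n)$.

*Step 5.* If $\alpha_n$ is detected to be infeasible, put $(x_{n+1},\eta_{n+1})=(x_n,\lambda\eta_n)$. Otherwise put $(x_{n+1},\eta_{n+1})=(p_n,\eta_n)$.

All iterates lie in $S$. Whenever Step 4 is reached, the definitions give

$$\langle d_n\mid g_n\rangle=J(x_n)-\alpha_n\ge\eta_n>\lambda\varepsilon. \tag{4}$$

In particular, $d_n$ is a positive multiple of $g_n$.

As in [3], a detection occurs only at an infeasible level, but an infeasible level may go unnoticed for a while. The detection assumption [3, Eq. (14)], which we need only for runs that never stop, is

$$\alpha_n\text{ is infeasible}\ \Longrightarrow\ \text{a detection occurs at some iteration }k\ge n. \tag{5}$$

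### B. Main result

**Theorem 2** [3, Thm. 4] *Under the standing assumptions and (5), Algorithm 1 stops after finitely many iterations, and one of its iterates $x_k\in S$ satisfies $J(x_k)\le\alpha^*+\varepsilon$.*

### C. Implementation

#### C.1 Infeasibility detection

The inequalities that prove Theorem 2 also justify the practical test of [3, Algorithm 6]. At iteration $n$, let $l$ be the index following the latest earlier detection, with $l=0$ if there is none. Let $\gamma_l\ge\operatorname{dist}(x_l,S^*)$ be a number fixed at iteration $l$, for instance $\operatorname{diam}S$. Put

$$\rho_k=\|d_k\|^2+\|p_k-(x_k-d_k)\|^2 \quad\text{and}\quad \beta_n=\|x_l-p_n\|.$$

The test reports infeasibility when

$$\sum_{k=l}^n\rho_k>\beta_n(2\gamma_l-\beta_n). \tag{6}$$

**Proposition 3** (*cf.* [3, Prop. 5]) *Under the standing assumptions, test (6) reports only infeasible levels, and (5) holds for any run that never stops. Hence Theorem 2 applies to it.*

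#### C.2 Choice of the output

The point to return is the best iterate. The proof in [3] selects the last one through the inequality $J(x_n)\le\overline\alpha_n$, but in general only the reverse inequality holds. This does not affect the statement of [3, Thm. 4].

To see that the choice matters, take $S=[-1,1]$, $J(x)=\max\{x,-3x\}$, $v=\lambda=1/2$, and $\varepsilon=\eta_0=1$. Use (6) with $\gamma_0=2$.

- At iteration $0$, we have $\alpha_0=p_0=-1/2$. The two sides of (6) are $1$ and $3$, so $x_1=-1/2$.
- At iteration $1$, we have $\alpha_1=-1/2$ and $p_1=1/6$. The two sides of (6) are $13/9$ and $11/9$, so a detection occurs.

The algorithm stops at $x_2=x_1$, where $J(x_2)=3/2>1=\alpha^*+\varepsilon$. The best iterate has $J(x_0)=1/2$.

### D. Comparisons with existing proofs

In [3], Theorem 2 is derived from [3, Prop. 5(i)]. That proposition rests on the following result of [6]: if the levels decrease to some $\alpha\ge\alpha^*$, then the iterates $x_{n+1}=p_n$ converge to a point of $S$ with value at most $\alpha$. Our proof of Theorem 2 uses neither statement. It takes no limit of levels or iterates and extracts no subsequence.

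The closest earlier argument, and the shortest we know, is the one used for other level rules in [1, Thm. 13], which follows [10], and in [8, Lemma 2.5]. Adapted to Algorithm 1, it has three ingredients:

1. Polyak's inequality [11], which is (A2) below.
2. The theorem that the subgradients of $J$ on a compact set are bounded in norm by some $L$ [12, Thm. 24.7].
3. The resulting estimate $\|d_n\|>\lambda\varepsilon/L$.

We keep the first ingredient and its usual summation. We replace the other two by the single substitution $y=x_n+d_n$ in (2).

Against this argument the saving is one auxiliary theorem, at the price of an explicit constant. Testing (2) in the direction of the subgradient is itself classical, since that is how $L$ is usually obtained. The observation here is that testing at the algorithm's own step length makes $\|g_n\|$ cancel, so that it never has to be estimated.

## IV. Extension to unbounded sets and Hilbert spaces

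Compactness can fail in applications. For instance, the residual constraint set in [3, Section IV-B] is unbounded when the blur is singular.

In infinite dimension, subgradients can also be unbounded on bounded sets. A classical example on $\ell^2$ is $J\colon(\xi_k)_{k\ge1}\mapsto\sum_{k\ge1}\xi_k^{2k}$. The series converges uniformly on every ball of radius $1/4$, so $J$ is continuous and convex. Yet any subgradient at the $k$th unit vector has $k$th coordinate $2k$.

Neither difficulty affects the reversed step. In a real Hilbert space, a continuous convex function has a subgradient at every point and (3) still holds, so Algorithm 1 is well defined.

**Theorem 4** *Let $\mathcal H$ be a real Hilbert space, let $J\colon\mathcal H\to\mathbb{R}$ be continuous and convex, and let $S\subset\mathcal H$ be nonempty, closed, and convex, with $\alpha^*=\inf J(S)>-\infty$. Then, under (5), the conclusion of Theorem 2 holds.*

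The infimum need not be attained. The proof replaces the solution $x^*$ by a small ball on which $J$ is at most slightly above $\alpha^*$. Testing (2) on such a ball goes back to Shor [13] (see also [5]). The use of a ball to force convergence is familiar from the theory of Fejér monotone sequences [2], [9].

## V. Conclusion

Given eventual detection of infeasible levels, the guarantee of the adaptive level set method follows from two instances of the subgradient inequality. One makes the steps vanish, and the other shows that continuity forbids this. The same reasoning validates the practical detection test under the original assumptions and, with a different first test point, yields Theorem 4.

## Appendix A – Proofs

*Proof of Theorem 2:* Suppose that the run never stops. Each detection multiplies $\eta_n$ by $\lambda$, while $\eta_n>\lambda\varepsilon$ throughout, so there is no detection from some iteration $m$ on. By Step 5 and (5),

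$$(\forall n\ge m)\quad x_{n+1}=p_n\ \text{ and }\ \alpha_n\ge\alpha^*. \tag{A1}$$

Take $x^*\in S^*$. Whenever $\alpha_n\ge\alpha^*$, inequality (2) at $y=x^*$ gives

$$\langle x_n-x^*\mid g_n\rangle\ge J(x_n)-\alpha_n=\langle d_n\mid g_n\rangle.$$

Since $d_n$ is a positive multiple of $g_n$, we get $\langle x_n-x^*\mid d_n\rangle\ge\|d_n\|^2$. With (3), this yields

$$\|p_n-x^*\|^2\le\|x_n-d_n-x^*\|^2\le\|x_n-x^*\|^2-\|d_n\|^2. \tag{A2}$$

Summing over $n\ge m$ shows that $d_n\to0$. But (2) at $y=x_n+d_n$, together with (4), gives

$$J(x_n+d_n)-J(x_n)\ge\langle d_n\mid g_n\rangle>\lambda\varepsilon. \tag{A3}$$

As the iterates lie in the bounded set $S$, this contradicts the uniform continuity of $J$ on bounded sets. Hence the run stops.

If it stops at Step 2, the current iterate minimizes $J$ by (2). If it stops at Step 1, the preceding iteration $n$ made a detection and $\lambda\eta_n\le\lambda\varepsilon$. Then $\alpha_n\le\alpha^*$ and $\eta_n\le\varepsilon$, so

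$$\min_{0\le k\le n}J(x_k)=\alpha_n+\eta_n\le\alpha^*+\varepsilon. \qquad\blacksquare$$

*Proof of Proposition 3:* Suppose that $\alpha_n$ is feasible. For $l\le k\le n$ we have $\eta_k=\eta_n$ and $\overline\alpha_k\ge\overline\alpha_n$, so $\alpha_k\ge\alpha_n\ge\alpha^*$. Choose $x^*\in S^*$ with $\delta=\|x_l-x^*\|\le\gamma_l$. The second inequality in (A2) and (3) give

$$\rho_k\le\|x_k-x^*\|^2-\|p_k-x^*\|^2.$$

Now $p_k=x_{k+1}$ for $l\le k<n$, and $\|p_n-x^*\|\ge|\delta-\beta_n|$. Therefore

$$\sum_{k=l}^n\rho_k\le\delta^2-(\delta-\beta_n)^2\le\beta_n(2\gamma_l-\beta_n),$$

and (6) does not report $\alpha_n$.

Next, suppose that a run never stops and violates (5). It then has finitely many detections, so $l$ is eventually constant. For this $l$ and every $n\ge l$,

$$\sum_{k=l}^n\|d_k\|^2\le\beta_n(2\gamma_l-\beta_n)\le\gamma_l^2.$$

Thus $d_n\to0$, and (A3) again contradicts uniform continuity. ∎

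*Proof of Theorem 4:* The derivations of (A1) and (A3) use neither compactness nor finite dimension. The same is true of the last paragraph of the proof of Theorem 2. It therefore suffices to exclude an endless run satisfying (A1) and (A3).

Choose $z\in S$ with $J(z)<\alpha^*+\lambda\varepsilon/2$. By continuity, there is $r>0$ such that $J\le\alpha^*+\lambda\varepsilon/2$ on the closed ball of center $z$ and radius $r$. For $n\ge m$, apply (2) at $y=z+rg_n/\|g_n\|$, and then use (A1) and (4):

$$\begin{aligned}\langle x_n-z\mid g_n\rangle&\ge J(x_n)-\alpha^*-\lambda\varepsilon/2+r\|g_n\|\\&\ge\tfrac12\langle d_n\mid g_n\rangle+r\|g_n\|.\end{aligned}$$

Since $d_n$ is a positive multiple of $g_n$, it follows that $2\langle x_n-z\mid d_n\rangle\ge\|d_n\|^2+2r\|d_n\|$. Hence, by (3),

$$\|x_{n+1}-z\|^2\le\|x_n-d_n-z\|^2\le\|x_n-z\|^2-2r\|d_n\|, \tag{A4}$$

and so $\sum_{n\ge m}\|d_n\|<+\infty$.

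Because $x_n\in S$, (3) also gives $\|x_{n+1}-x_n\|\le\|d_n\|$. Thus $(x_n)$ is a Cauchy sequence and converges in norm to some $x$. Then $x_n+d_n\to x$ as well, and (A3) contradicts the continuity of $J$ at $x$. ∎
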